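# Adversarial Examples of Deep $k$-Winners-Take-All Networks Are Provably Evasive

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-Winners-Take-All ($k$-WTA) activation was proposed as a way to hide adversarial examples from gradient-based attacks. The released models were broken, and gradient masking is now widely regarded as no defense at all. We prove that the mechanism does work in deep networks. Take a $k$-WTA network with Gaussian weights, input dimension $d$, width $n$ and depth at least $C\log n$, on inputs of finite precision. Next to any given input there is a point where the output has size $\Omega(\sqrt d)$. Yet no white-box attack with $n^{1-\delta}/d$ forward and backward passes finds an output larger than $O(\log n)$. The attack may use any surrogate activations, any surrogate gradients and unlimited computation. The bound is unconditional, and it is nearly tight for wide networks, since $n$ passes reveal all weights. At depth $\tilde O(d)$ it holds for arbitrary real inputs. As a consequence, a $k$-WTA network with a trained readout can have robust accuracy near 0% at a vanishing radius, while every such attack reports nearly 100% at a constant radius.

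## 1 Introduction

A defense can try to remove adversarial examples, or it can try to make them hard to find. Xiao, Zhong and Zheng (2020) took the second route and called such examples *evasive*. They replaced ReLU by the discontinuous $k$-WTA activation and proved that a wide random layer has dense discontinuities. They also argued, without proof, that a smooth approximation would gather error in every layer, so that no gradient estimator could succeed. Soon afterwards, Tramèr et al. (2020) broke their models by averaging gradients over noise.

Breaking a model does not settle the principle. *Is there a depth at which the discontinuities defeat every attack built from forward and backward passes, including attacks not yet invented?* We show that there is, in the random-weight setting that Xiao et al. analyzed.

**Technical contribution I).** We model an attack as an arbitrary algorithm that multiplies the weight matrices and their transposes by vectors of its choice. We prove that at logarithmic depth such an attack does little better than blind guessing. For wide networks this remains true until it has made almost enough products to read the weights. To our knowledge, this is the first unconditional lower bound for white-box attacks on a gradient-masking defense.

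**Technical contribution II).** We explain why the lower bound holds. The jumps of $k$-WTA push distinct inputs apart, so $T$ queries can expose only $O(T)$ inputs. Every other input still looks random in one middle layer, and the later layers turn that randomness into an output that cannot be steered. Between the jumps the network contracts, so arbitrarily fine perturbations do not help either.

**Summary of results.** Theorem 1 treats inputs of finite precision, and Theorem 2 treats real inputs. Proposition 3 checks that depth and width alone are not responsible, since one gradient step succeeds against ReLU. Theorem 4 gives a trained, accurate classifier whose adversarial examples are evasive. The results are asymptotic, the hidden weights are random, and the bounds count queries rather than running time.

### 1.1 Related Work: Gradient Masking and Hardness of Attacks

Athalye et al. (2018) and Tramèr et al. (2020) circumvented many gradient-masking defenses. Their main tools were backward pass differentiable approximation (BPDA) and averaging over noise. Theory for random networks has also favored the attacker. Gradient methods find adversarial examples in ReLU networks (Daniely & Schacham, 2020; Bartlett et al., 2021), for continuous activations at fixed depth (Montanari & Wu, 2022), in convolutional networks (Daniely & Mehalel, 2026), and after lazy training (Wang et al., 2022).

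Hardness has been obtained from cryptography. Garg et al. (2020) build digital signatures into the data, and Goldwasser et al. (2022) plant hidden structure in the model. Our networks have no planted structure.

The closest earlier work is by Das et al. (2019). They show that random sign networks push pairs of inputs apart. They deduce statistical-query hardness of learning and near-independence of the outputs on a fixed set of inputs. Lemma 3 below is a uniform $k$-WTA version of their repulsion argument. Their results do not cover an attacker who sees hidden activations and gradients and chooses inputs adaptively. Appendix A lists further related work.

## 2 $k$-WTA Networks and Their Attackers

### 2.1 Random $k$-WTA Networks

Fix a sparsity ratio $\gamma\in(0,1/2)$ and let $k=\lfloor\gamma n\rfloor$. For $z\in\mathbb R^n$, the activation pattern $\mathcal A(z)$ is the set of indices of the $k$ largest entries, with ties broken by index. The activation $\phi_k(z)$ keeps these entries and zeroes the rest. For a unit vector $x\in\mathbb R^d$, $d\ge2$, define

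$$h_0(x)=x,\qquad h_\ell(x)=\frac{\phi_k(W_\ell h_{\ell-1}(x))}{\|\phi_k(W_\ell h_{\ell-1}(x))\|},\qquad f(x)=\langle a,h_L(x)\rangle .$$

Here $W_1\in\mathbb R^{n\times d}$, $W_2,\dots,W_L\in\mathbb R^{n\times n}$ and $a\in\mathbb R^n$ have independent $N(0,1)$ entries. Since $\phi_k$ is positively homogeneous, the normalization only multiplies the output by a positive number. For each fixed $x$ we have $f(x)\sim N(0,1)$.

### 2.2 Attacks by Forward and Backward Passes

A **$T$-query attack** is a randomized algorithm with unlimited computation that knows $a$. For each $\ell$ it may adaptively request $T$ products of the form $W_\ell v$ or $W_\ell^\top v$, with arbitrary real vectors $v$. It then outputs an input $x^*$.

A forward or backward pass uses each matrix once, whatever is done between the matrices. The model therefore contains PGD, C&W and momentum attacks, BPDA with any surrogate derivative, and attacks on smoothed copies of the network. It also contains noise averaging, finite differences, transfer attacks and every combination of these. Each sample in an average counts as a separate pass.

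**Remark: what is not covered.** An attack that inspects all the weights, for example by integer programming, needs $n$ queries in this model. Our results also do not conflict with Tramèr et al. (2020), who spent two million gradient evaluations on fully trained residual networks.

## 3 Understanding $k$-WTA Evasiveness

Fix $\delta\in(0,1)$. Constants $C,c>0$ depend only on $\gamma$ and $\delta$. Throughout, $n$ is large and

$$d\log^3 n\le T\le n^{1-\delta}/d. \tag{1}$$

**Finite precision.** Call a set $\mathcal X$ of unit vectors a *grid* if its points are at least $n^{-1/2}$ apart. Only the final answer of the attack must lie in $\mathcal X$.

**Theorem 1 (Evasive adversarial examples).** *Assume (1) and $C\log T\le L\le n$, and let $\mathcal X$ be a grid.*

*(a) For every fixed nonempty $\mathcal Y\subseteq\mathcal X$, with probability at least $1-2|\mathcal Y|^{-c}-O(1/n)$,*

$$\min_{\mathcal Y}f\le-c\sqrt{\log|\mathcal Y|}\qquad\text{and}\qquad\max_{\mathcal Y}f\ge c\sqrt{\log|\mathcal Y|}.$$

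*(b) For every $T$-query attack with output $x^*\in\mathcal X$, with probability $1-O(1/n)$,*

$$|f(x^*)|\le C\log n .$$

A maximal grid has at least $2^{d-1}$ points within distance $5n^{-1/2}$ of every unit vector. So any margin between $C\log n$ and $c\sqrt d$ can be overturned by a tiny perturbation, and the attack cannot overturn it by a perturbation of any size.

**Tightness.** With $n$ queries an attack learns every matrix and can search exhaustively. Thus, when $\log^2n\ll d=n^{o(1)}$ and $\log n\ll L\le n$, the query complexity of finding these examples is $n^{1-o(1)}$.

**Few inputs are exposed.** A perturbation of size $\theta$ changes a fraction of order $\theta$ of the winners. Each change is a jump, so the next layer sees a perturbation of size $\sqrt\theta$. After logarithmically many layers, all pairs of inputs have almost the same inner product $\rho_*<1$. A subspace spanned by $T$ queries can be close to only $O(T)$ such vectors.

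**Why can the attacker not steer the other inputs?** We give the attacker all weights except $10T$ rows of one matrix. For an unexposed input, the preactivations of these rows are Gaussian conditionally on the attacker's view. The attacker influences their mean and removes their variance in $T$ directions of its choice. We must therefore show that large outputs are rare under *all* such Gaussians at once.

These Gaussians have about $T^2$ parameters, too many for a union bound. We instead draw a cube whose vertices each have the given law. It has superpolynomially many vertices and only $\tilde O(T)$ parameters. We prove that no such cube has many vertices with a large output.

**Real inputs.** On a region with fixed activation patterns, each layer shrinks angles by a constant factor. The regions eventually stop splitting, and the network then supplies its own grid.

**Theorem 2 (Real inputs).** *Assume (1) and $Cd\log^2n\le L\le n^{1/5}$. Then Theorem 1(b) holds for attacks that may output any unit vector in $\mathbb R^d$.*

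**Comparison with ReLU.** The following check uses the local linearity argument of Bartlett et al. (2021).

**Proposition 3.** *Let $d^3\le n\le d^{O(1)}$ and $L=O(\log d)$, and use the layers $h_\ell=\sqrt{2/n}\,\mathrm{ReLU}(W_\ell h_{\ell-1})$ instead. For a fixed unit vector $x$, with probability $1-o(1)$, one gradient step of length $d^{-1/5}$ lowers $f$ by at least $d^{3/10}/2$.*

## 4 Results for Trained Networks

Consider two Gaussian classes. A point with label $y\in\{\pm1\}$ is the direction of $y\mathbf e+\xi$, rounded to a maximal grid, where $\mathbf e$ is a fixed unit vector and $\xi\sim N(0,I_d/d)$. Take $N$ training points, half from each class. Train the readout by one gradient step of size $\nu$ on the loss $-\frac1N\sum_i y_if(x_i)$, and classify by the sign of the output.

**Theorem 4 (An accurate classifier with evasive adversarial examples).** *For every constant $A\ge2$ there are $L=\Theta(\log d)$, $n=d^{O(1)}$ and $\nu$ with the following property. Let $2\le N\le d^A$. Fix a $d^A$-query attack that is also given the training set, the trained readout and a fresh test point $(x,y)$. With probability $1-o(1)$ as $d\to\infty$:*

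1. *$x$ is classified correctly;*
2. *some grid point within distance $5n^{-1/2}$ of $x$ is misclassified;*
3. *the attack does not output a misclassified grid point within distance $1/4$ of $x$.*

The proof shows more generally that a network with a trained readout is the sum of a smooth kernel predictor and the random function $f$ (Lemma 9). The discontinuities hide the adversarial examples caused by $f$. They do not hide those of the kernel predictor. The task above also has a robust linear classifier, so we do not claim that evasion is the best defense for it.

## 5 Conclusion

In deep random $k$-WTA networks, adversarial examples are extremely close to the data, and gradient estimation cannot find them. An evaluation by adaptive gradient attacks can therefore be wrong about almost every test point. We leave open whether logarithmic depth suffices for real inputs, whether the factor $1/d$ in (1) can be removed, and what happens when hidden layers are trained.

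---

# Supplementary Document

## A Other Related Work

**Random networks.** Following a correlation through the layers is the method of Poole et al. (2016). Di Lillo et al. (2025) show that discontinuous activations give fractal fields at infinite width.

**Collisions.** Benedetti et al. (2026) prove lower bounds for online algorithms that seek collisions in one random layer. Bogdanov et al. (2026) obtain hardness of finding distant inputs with close outputs, under cryptographic assumptions.

**Query lower bounds.** Conditioning a Gaussian matrix on adaptive products goes back to Bolthausen (2014). Simchowitz et al. (2018) use it for matrix–vector lower bounds, and Montanari & Wu (2022) use it to analyze a gradient attack.

## B Theoretical Proofs

**Notation.** We write $x=y\pm z$ for $|x-y|\le z$, and $w_j$ for the $j$-th row of a matrix $W$. Let $g\sim N(0,1)$ and define $t>0$ by $\Pr[g>t]=\gamma$. Put

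$$\psi_\tau(z)=z\mathbf 1(z>\tau),\qquad q=\mathbb E\,\psi_t(g)^2=\gamma+\frac{te^{-t^2/2}}{\sqrt{2\pi}},\qquad \kappa(\rho)=\frac{\mathbb E\,\psi_t(g)\psi_t(g')}{q},$$

where $g,g'$ are standard Gaussians with correlation $\rho$.

Let $u_0=d\log^3n$. By (1),

$$\log n\le T^{1/3},\qquad u_0\le T,\qquad Tu_0=o(n),\qquad u_0=o(\sqrt n).$$

Let $K=\lceil C_0\log T\rceil$, where $C_0$ is a large constant. The contraction rates in Lemmas 3 and 6, which determine $C_0$, do not depend on it.

We use the Chernoff, Bernstein and Sudakov inequalities and Gaussian concentration (Vershynin, 2018), together with three standard facts.

- **(F1)** Let $p\le U\le n$. Suppose $X\in\mathbb R^{n\times p}$ has independent rows $R_j$ with $\mathbb Ee^{\langle R_j,z\rangle}\le e^{C\Lambda\|z\|^2}$ for all $z$. Then $\|X^\top X-\mathbb EX^\top X\|\le C'\Lambda\sqrt{Un}$ with probability at least $1-e^{-3U}$. This is Bernstein's inequality on a $1/4$-net of the sphere.
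- **(F2)** (Chen et al., 2015.) If $g_1,\dots,g_p$ are jointly Gaussian, each standard, with covariance at most $\Lambda I$, then $\mathbb E\prod_iF_i(g_i)\le\prod_i(\mathbb EF_i(g_i)^\Lambda)^{1/\Lambda}$ for all measurable $F_i\ge0$.
- **(F3)** $N$ linear forms on $\mathbb R^r$ have at most $(2N+1)^r$ sign patterns. So $\phi_k$ has at most $n^{2r}$ activation patterns on an $r$-dimensional subspace, and it agrees with a linear map on each.

### B.1 Discontinuities Push Inputs Apart

**Lemma 1 (The correlation map).** *For correlation $\cos\theta$ with $\theta\in[0,\pi]$, and for $\sigma\in[t/2,t+1]$,*

$$\Pr[g>\sigma,\ g'<\sigma]\ge c\theta. \tag{2}$$

*The map $\kappa$ is analytic on $(-1,1)$ with $\kappa'>0$, and it has a fixed point $\rho_*\in(0,1)$. For every $\rho_1<1$ there is $\lambda_1<1$ such that $|\kappa(\rho)-\rho_*|\le\lambda_1|\rho-\rho_*|$ on $[0,\rho_1]$.*

*Proof.* Write $g,g'$ as $g_1\cos\frac\theta2\pm g_2\sin\frac\theta2$ with $g_1,g_2$ independent. For $\theta\le\pi/2$, the event in (2) holds when $g_2\ge1$ and $|g_1\cos\frac\theta2-\sigma|<\sin\frac\theta2$. This has probability at least $c\theta$. For $\theta>\pi/2$, given $g>\sigma$, we have $g'\le0$ with probability at least $1/2$.

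By the Hermite expansion, $\kappa$ is a power series with nonnegative coefficients summing to one. It is strictly convex on $[0,1]$, and $\kappa(0)>0$. Gaussian integration by parts gives $q\kappa'(\rho)=\iint p_\rho\,d\psi_t\,d\psi_t>0$, where $p_\rho$ is the joint density.

By (2), $2q(1-\kappa(\cos\theta))=\mathbb E(\psi_t(g)-\psi_t(g'))^2\ge c\theta$. Hence $\kappa(\rho)<\rho$ just below $1$, and a fixed point $\rho_*\in(0,1)$ exists. The slope of the chord from $\rho_*$ to $\rho$ is nonnegative, strictly increasing in $\rho$, and equal to $1$ at $\rho=1$. This gives the last claim. ∎

**Lemma 2 (One layer, uniformly).** *Let $\mathcal E$ be a set of unit vectors in dimension at most $n$, with an $n^{-3}$-net of size at most $e^u$, where $\log^3n\le u=o(n)$. Let $W$ have $n$ independent standard Gaussian rows. Put $\Phi(v)=\phi_k(Wv)/\|\phi_k(Wv)\|$ and $\varepsilon=\sqrt{u/n}$. With probability at least $1-e^{-u}$, all rows have norm at most $n$, and for all $v,v'\in\mathcal E$:*

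1. *the $k$-th largest entry of $Wv$ is $t\pm C\varepsilon$, and $\|\phi_k(Wv)\|^2=(q\pm C\varepsilon)n$;*
2. *$\langle\Phi(v),\Phi(v')\rangle=\kappa(\langle v,v'\rangle)\pm C\varepsilon$;*
3. *if $\|v-v'\|\ge Cu/n$, then $\|\Phi(v)-\Phi(v')\|\ge c\|v-v'\|^{1/2}$;*
4. *if $v\perp v'$, then $\sum_{j\in\mathcal A(Wv)}\langle w_j,v'\rangle^2\le(\gamma+C\varepsilon)n$.*

*Proof.* The row bound fails with probability at most $e^{-n}$. Given it, replacing $v$ by its net point $\tilde v$ changes each entry of $Wv$ by at most $n^{-2}$. There are at most $e^{3u}$ choices of two net points and a threshold in $n^{-2}\mathbb Z\cap[t/2,t+1]$. We may thus assume, for all of them, any estimate that fails with probability at most $e^{-5u}$.

By Chernoff's bound, at least $k$ entries of $Wv$ exceed $t-C\varepsilon$ and fewer than $k$ exceed $t+C\varepsilon$. Hence $\phi_k(Wv)\ge0$ and, entrywise,

$$\psi_{t+C'\varepsilon}(W\tilde v)-n^{-2}\le\phi_k(Wv)\le\psi_{t-C'\varepsilon}(W\tilde v)+n^{-2}.$$

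Apply Bernstein's inequality to products of these bounds, and to $\langle w_j,\tilde v'\rangle^2\mathbf 1(\langle w_j,\tilde v\rangle>t-C'\varepsilon)$. Each average is within $C\varepsilon$ of its mean. Moving the thresholds back to $t$ and the net points back to $v,v'$ changes the means by $O(\varepsilon)$. This proves parts 1, 2 and 4.

For part 3, let $\sigma,\sigma'$ be the $k$-th largest entries of $Wv,Wv'$. By symmetry assume $\sigma\le\sigma'$. Round $\sigma$ to $\tilde\sigma\in n^{-2}\mathbb Z$. By (2) and Chernoff's bound, at least $cn\|v-v'\|$ rows satisfy

$$\langle w_j,\tilde v\rangle>\tilde\sigma+3n^{-2},\qquad\langle w_j,\tilde v'\rangle<\tilde\sigma-3n^{-2}.$$

The failure probability is at most $e^{-5u}$ because $n\|v-v'\|\ge Cu$. Each such row wins for $v$ with value at least $t/2$ and loses for $v'$. It contributes at least $c/n$ to $\|\Phi(v)-\Phi(v')\|^2$. ∎

We always apply Lemma 2 one layer at a time, conditionally on the earlier layers.

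**Lemma 3 (Separated inputs become equicorrelated).** *Suppose two unit vectors are at least $Cu/n$ apart, and the conclusions of Lemma 2 hold for their images in all subsequent layers. After $K$ or more layers, their inner product is $\rho_*\pm(C\varepsilon+1/T)$.*

*Proof.* The distances satisfy $\theta_{\ell+1}\ge c\sqrt{\theta_\ell}$, so they stay above $Cu/n$, and $\theta_\ell\ge c^2n^{-2^{-\ell}}$. After $\lceil\log_2\log n\rceil\le\log T$ layers they are at least a constant. The activations are nonnegative, so from then on the inner products $\rho_\ell$ lie in a fixed compact subinterval of $[0,1)$. Lemmas 1 and 2 give

$$|\rho_{\ell+1}-\rho_*|\le\lambda_1|\rho_\ell-\rho_*|+C\varepsilon .$$

Iterate, with $C_0$ large. ∎

**Lemma 4 (A subspace is close to few inputs).** *Let a family of unit vectors have pairwise inner products $\rho_*\pm o(T^{-1/2})$, and put $\eta_0^2=(1-\rho_*)/2$. Fewer than $4(T+1)$ of them are at distance less than $\eta_0$ from any given subspace of dimension at most $T+1$.*

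*Proof.* Take $N=4(T+1)$ of the vectors. Their Gram matrix is $G=\rho_*\mathbf 1\mathbf 1^\top+(1-\rho_*)I+E$, where $\operatorname{tr}E=0$ and $\|E\|_F=o(N/\sqrt T)$. Let $P$ project onto its top $T+1$ eigenvectors. By the Eckart–Young theorem, the squared distances to the subspace sum to at least

$$\operatorname{tr}((I-P)G)\ge\tfrac34(1-\rho_*)N-\sqrt{T+1}\,\|E\|_F>N\eta_0^2 .\qquad∎$$

### B.2 The Last Layers Cannot Be Steered

In this subsection $\mathcal X$ is any set of at most $e^{u_0}$ inputs, and $L\ge3K+1$. Set

$$\ell_0=L-2K,\qquad \ell_1=L-K,\qquad s=10T,\qquad D=\lceil25K\log_2n\rceil,\qquad p=\lceil TK\log n\rceil .$$

Let $M$ be the first $s$ rows of $W_{\ell_0}$, let $W'$ be the remaining rows, and let $v(x)=h_{\ell_0-1}(x)$. For $\zeta\in\mathbb R^s$ and $\ell\ge\ell_0$, define $h_\ell(x,\zeta)$ by running the network with the preactivation $(\zeta,W'v(x))$ in layer $\ell_0$. These vectors do not depend on $M$, and $h_\ell(x)=h_\ell(x,Mv(x))$.

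We use the following terms.

- Let $\mathcal B=\{\zeta:\|\zeta\|\le2\sqrt s\}$.
- Let $\Delta(\zeta,\zeta')=\|(\zeta-t-1)_+-(\zeta'-t-1)_+\|$, with entrywise operations. Call $\zeta,\zeta'$ *far* if $\Delta(\zeta,\zeta')\ge\sqrt s/D$.
- The *cube* with parameters $\mu,\xi_1,\dots,\xi_D\in\mathbb R^s$ has vertices $\zeta_\omega=\mu+D^{-1/2}\sum_i\omega_i\xi_i$, for $\omega\in\{\pm1\}^D$.
- A *configuration* is an input $x\in\mathcal X$ with $p$ vertices of one cube that lie in $\mathcal B$ and are pairwise far. Its *tuple* at layer $\ell$ consists of the $p$ vectors $h_\ell(x,\zeta_\omega)$.

**Lemma 5 (Configurations are separated and few).** *Let $\varepsilon'=T^{-\delta/3}$ and $U=CDp$, so that $U=o(n)$. With probability $1-O(1/n)$:*

1. *Lemma 2 holds in every layer after $\ell_0$ for the vectors $h_\ell(x,\zeta)$, with $x\in\mathcal X$ and $\zeta\in\mathcal B$;*
2. *at every layer $\ell\ge\ell_1$, the vectors of every tuple have pairwise inner products $\rho_*\pm\varepsilon'$;*
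3. *at every layer $\ell\ge\ell_0$, the tuples can be divided into at most $e^U$ groups, within each of which corresponding vectors differ by at most $n^{-10}$.*

*Proof.* Except with probability $e^{-cn}$, every $W'v(x)$ has squared norm at most $2n$, at least $k$ entries above $t/2$, and between $cn$ and $k-s$ entries above $t+1$. Then for $z=(\zeta,W'v(x))$ with $\zeta\in\mathcal B$, all entries above $t+1$ win, and $\|\phi_k(z)\|$ is of order $\sqrt n$.

For each $x$, the vectors $z$ lie in a subspace of dimension $s+1$. By (F3), the vectors $h_\ell(x,\zeta)$ lie in at most $|\mathcal X|n^{2(s+1)(2K+1)}$ subspaces of dimension at most $s+1$. Lemma 2 therefore applies with $u=CTK\log n$. This proves part 1.

Let $z,z'$ correspond to $\zeta,\zeta'\in\mathcal B$. On the first $s$ coordinates, $\phi_k(z)$ and $\phi_k(z')$ differ by at least $\Delta=\Delta(\zeta,\zeta')$ in norm. They also share $cn$ identical entries above $t+1$. Thus for every scalar $\sigma>0$,

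$$\|\phi_k(z)-\sigma\phi_k(z')\|\ge\max\{c|1-\sigma|\sqrt n,\ \Delta-2|1-\sigma|\sqrt s\}\ge\Delta/2 .$$

So far points have images at least $c\sqrt{s/n}/D$ apart in layer $\ell_0$. This exceeds $Cu/n$ because $T\le n^{1-\delta}$. Lemma 3 gives part 2.

For part 3, fix $x$ and the $p$ indices $\omega$, in at most $|\mathcal X|2^{Dp}$ ways. The $p$ preactivations in layer $\ell_0$ jointly range over a subspace of dimension at most $r=(D+1)s+1$. In each layer, divide by $\sqrt{qn}$ instead of normalizing. By Lemma 2 and $K\sqrt{u/n}=o(1)$, all resulting vectors have norm in $[c,C]$.

By (F3), each layer has at most $(pn^2)^r\le n^{3r}$ joint patterns on such a subspace. The rescaled tuples therefore lie in bounded parts of at most $n^{3r(2K+1)}$ subspaces of dimension at most $r$. Each part has an $n^{-11}$-net of size $n^{Cr}$, and normalization is $C$-Lipschitz on these vectors. The logarithm of the number of groups is at most $u_0+Dp+CrK\log n\le CDp$. ∎

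Pairwise estimates alone allow a Gram matrix to have a large eigenvalue. To control it, we sort the points by a few scalars and remove a common direction.

**Types.** For $x\in\mathcal X$ and $\zeta\in\mathcal B$, write $h_\ell=h_\ell(x,\zeta)$. Let $y_{\ell_1}$ be the first coordinate vector. Given the unit vector $y_\ell$, let $\alpha_\ell$ be $\langle h_\ell,y_\ell\rangle$ rounded toward zero to a multiple of $n^{-10}$. If $\ell<L$, let $\tau_\ell$ be the $k$-th largest entry of $W_{\ell+1}h_\ell$, rounded in the same way, and put

$$b_j=\mathbb E_g\,\psi_{\tau_\ell}\!\Big(\alpha_\ell(W_{\ell+1}y_\ell)_j+\sqrt{1-\alpha_\ell^2}\;g\Big),\qquad y_{\ell+1}=b/\|b\| .$$

If $b=0$, take $y_{\ell+1}=y_\ell$. The *type* of $(x,\zeta)$ is the list of all $\alpha_\ell$ and $\tau_\ell$.

On the event of Lemma 5 we have $\tau_\ell\in[t/2,t+1]$, so there are at most $n^{21K}$ types. The vector $y_\ell$ depends only on the type and on the weights up to layer $\ell$.

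Call a configuration *pure* if its $p$ points have the same type. Its *residuals* $e_1,\dots,e_p$ at layer $\ell$ are the projections of its vectors onto $y_\ell^\perp$, normalized to unit length. Let $\Lambda_\ell$ be the operator norm of their Gram matrix.

**Lemma 6 (Residuals have a bounded Gram matrix).** *With probability $1-O(1/n)$, every pure configuration has $\Lambda_L\le C$.*

*Proof.* We prove that $\Lambda_{\ell+1}\le(1-c)\Lambda_\ell+3$ for $\ell_1\le\ell<L$. Since $\Lambda_{\ell_1}\le p\le T^2$, the lemma then follows for large $C_0$.

Condition on the weights up to layer $\ell$, and assume that the conclusions of Lemma 5 hold up to that layer. Write $W=W_{\ell+1}$. Fix a type, which determines $y=y_\ell$, $\alpha=\alpha_\ell$, $\tau=\tau_\ell$ and $\eta=\sqrt{1-\alpha^2}$. Fix a tuple whose points agree with this type up to and including $\alpha_\ell$. Let $\Gamma$ be the Gram matrix of its residuals, and let $\Lambda=\|\Gamma\|$. None of these choices depends on $W$.

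*Step 1: high entrywise powers of $\Gamma$ are small.* The vectors of the tuple are a constant distance apart and have almost the same component along $y$. Hence $\eta\ge c$, and for $i\ne j$,

$$\Gamma_{ij}=\varrho_0\pm C\varepsilon',\qquad \varrho_0=\frac{\rho_*-\alpha^2}{1-\alpha^2}\le\rho_* .$$

Since $0\le\mathbf 1^\top\Gamma\mathbf 1\le p\Lambda$, we obtain

$$\varrho:=\max_{i\ne j}|\Gamma_{ij}|\le\min\Big\{\frac{1+\rho_*}2,\ \frac{2\Lambda}p+C\varepsilon'\Big\}.$$

Choose a constant $J=J(\gamma,\delta)$ with $(\frac{1+\rho_*}2)^{J-1}\le\frac18$ and $p(2C\varepsilon')^J\le1$. If $2\Lambda/p\ge C\varepsilon'$, then $p\varrho^J\le4\Lambda\varrho^{J-1}\le\Lambda/2$. Otherwise $p\varrho^J\le1$. So the entrywise powers satisfy

$$\|\Gamma^{\circ m}\|\le\Lambda\quad(m\ge1),\qquad\|\Gamma^{\circ m}\|\le2+\Lambda/2\quad(m\ge J). \tag{3}$$

The first bound follows from the Schur product theorem, and the second from row sums.

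*Step 2: one layer for the fixed tuple.* Condition on $Wy$, which fixes $b$. Define

$$F_j(g)=\psi_\tau(\alpha\langle w_j,y\rangle+\eta g)-b_j,\qquad X_{ji}=F_j(\langle w_j,e_i\rangle).$$

Because $e_i\perp y$, the rows of $X$ are independent and centered. Let $\beta_m$ be the average over $j$ of the squared $m$-th Hermite coefficient of $F_j$, and let $\beta=\sum_{m\ge1}\beta_m$. Then

$$\mathbb EX^\top X=n\sum_{m\ge1}\beta_m\Gamma^{\circ m}.$$

Each $F_j$ is centered and is a sum of a $1$-Lipschitz function and a bounded function. So $\mathbb Ee^{zF_j(g)}\le e^{Cz^2}$ for all real $z$, and $\beta\le C$.

Except with probability $e^{-cn}$, at least half of the rows have $|\langle w_j,y\rangle|\le2$. Their functions $F_j$ lie in a fixed compact subset of Gaussian $L^2$. This subset contains no polynomial, because each member has a jump. Hence $\sum_{m\ge J}\beta_m\ge c$, and (3) gives

$$\|\mathbb EX^\top X\|\le n\beta\,\big((1-c)\Lambda+2\big).$$

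By (F2), the rows of $X$ satisfy the hypothesis of (F1). Applying (F1) to $X$, and scalar concentration to each column $X_i$, we get

$$\|X\|^2\le n\beta\big((1-c)\Lambda+2\big)+o(\Lambda n),\qquad\|X_i\|^2\ge(\beta-o(1))n,\qquad\langle X_i,y_{\ell+1}\rangle^2\le CU. \tag{4}$$

Call the entry $(j,i)$ *critical* if $|\alpha\langle w_j,y\rangle+\eta\langle w_j,e_i\rangle-\tau|\le n^{-8}$. Each entry is critical with probability at most $Cn^{-8}$. If $Z$ counts the critical entries, then (F2) gives

$$\mathbb Ee^{Z/\Lambda}\le(1+Cn^{-8})^{np}\le2 .$$

So $Z\le C\Lambda U$. By independence of the rows, each column likewise has at most $CU$ critical entries. All estimates in this step hold except with probability $Cpe^{-3U}$.

*Step 3: all pure configurations.* For each type and each group of Lemma 5 at layer $\ell$, choose one tuple as above, if there is one. There are at most $n^{21K}e^U$ such representatives, so Step 2 holds for all of them except with probability $e^{-U}$.

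Take a pure configuration with vectors $v_1,\dots,v_p$ at layer $\ell$. Let $X$ and $\Lambda$ belong to its representative, so that $\Lambda=\Lambda_\ell+o(1)$. Let $Y$ have columns $Y_i=\phi_k(Wv_i)-b$.

The true preactivations and thresholds differ from those used in $X$ by at most $Cn^{-9}$. So $|Y_{ji}-X_{ji}|$ is at most $Cn^{-9}$ on noncritical entries and at most $C$ on critical ones. Therefore

$$\|Y-X\|_F^2\le C\Lambda U=o(\Lambda n),\qquad\|Y_i-X_i\|^2\le CU=o(n).$$

The new residuals are the normalized vectors $\Pi Y_i$, where $\Pi$ projects onto $b^\perp$. By (4),

$$\Lambda_{\ell+1}\le\frac{\|Y\|^2}{\min_i\|\Pi Y_i\|^2}\le(1-c/2)\Lambda_\ell+3 .\qquad∎$$

Call $(x,\zeta)$ *bad* if $\zeta\in\mathcal B$ and $|\langle a,h_L(x,\zeta)\rangle|\ge C_1\sqrt D$, where $C_1$ is a large constant.

**Lemma 7 (Bad points are rare under every Gaussian of high rank).** *With probability $1-O(1/n)$ over the weights other than $M$, the following holds. For all $x\in\mathcal X$, $\mu\in\mathbb R^s$, $\eta\in[\eta_0,1]$ and all orthogonal projections $P$ on $\mathbb R^s$ of rank at least $s-T$,*

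$$\Pr_{\zeta\sim N(\mu,\eta^2P)}[(x,\zeta)\text{ is bad}]\le2n^{-3}.$$

*Proof.* We first show that no pure configuration consists entirely of bad points. Condition on the hidden weights, assume Lemmas 5 and 6, and use the randomness of $a$. With probability $1-O(1/n)$ we have $\|a\|\le n$, and $|\langle a,y_L\rangle|\le C\sqrt D$ for every type.

For each type and each group at layer $L$, choose one pure configuration, if there is one. Except with probability $e^{-3U}$, the projection of $a$ onto the span of its $p$ residuals has squared norm at most $CU$. By a union bound and Lemma 6, $\sum_i\langle a,e_i\rangle^2\le CU$ for all these representatives. By closeness, the same holds for all pure configurations.

Every pure configuration thus has an index $i$ with $|\langle a,e_i\rangle|\le C\sqrt{U/p}\le C\sqrt D$. The output at that point has size at most $|\langle a,y_L\rangle|+|\langle a,e_i\rangle|<C_1\sqrt D$, so the point is not bad. Sorting bad vertices by type, we conclude:

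$$\text{for every }x,\text{ a cube with pairwise far vertices has fewer than }pn^{21K}\text{ bad vertices.} \tag{5}$$

Now fix $x,\mu,\eta,P$. If $\|\mu\|>4\sqrt s$, then $\Pr[\zeta\in\mathcal B]\le e^{-s/2}$ and we are done. Otherwise draw a cube with center $\mu$ and independent $\xi_i\sim N(0,\eta^2P)$. Each vertex has law $N(\mu,\eta^2P)$.

At most $2T$ coordinates have $P_{jj}<1/2$, and at most $s/4$ have $|\mu_j|>8$. At least $s/2$ coordinates remain. For each of them, the first Hermite coefficient of

$$g\mapsto\big(\mu_j+\eta\sqrt{P_{jj}}\,g-t-1\big)_+$$

is at least $c$. For $\omega\ne\omega'$, the $j$-th coordinates of $\zeta_\omega$ and $\zeta_{\omega'}$ have correlation at most $1-2/D$. The Hermite expansion therefore gives $\mathbb E\,\Delta(\zeta_\omega,\zeta_{\omega'})^2\ge cs/D$.

The quantity $\Delta(\zeta_\omega,\zeta_{\omega'})$ is a $2$-Lipschitz function of standard Gaussians. Its variance is at most $4$, so its mean is at least $c\sqrt{s/D}$. By concentration, the two vertices are far except with probability $e^{-cs/D}$.

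The probability we want is the expected fraction of bad vertices. By (5) it is at most

$$pn^{21K}2^{-D}+4^De^{-cs/D}\le2n^{-3},$$

where we used $D\le CT^{1/3}\log T$ and $\log n\le T^{1/3}$. ∎

### B.3 The Query Lower Bound

**Theorem 5 (A general version of Theorem 1).** *Assume (1) and $3K+1\le L\le n$. Let $\mathcal X$ be a set of at most $e^{u_0}$ unit vectors, in any input dimension at most $n$, with pairwise distances at least $cn^{-1/2}$. Then both conclusions of Theorem 1 hold.*

A grid in $\mathbb R^d$ has at most $(3\sqrt n)^d\le e^{u_0}$ points, so this contains Theorem 1.

*Proof.* Apply Lemmas 2 and 3 to $\mathcal X$ with $u=u_0$. This is allowed because $u_0/n=o(n^{-1/2})$. From layer $K$ on, distinct inputs have inner products

$$\rho_*\pm\big(C\sqrt{u_0/n}+1/T\big)=\rho_*\pm o(T^{-1/2}).$$

*(a)* Given the hidden layers, $f$ is a centered Gaussian process on $\mathcal Y$ with unit variances and pairwise $L^2$ distances at least $c$. Apply Sudakov's inequality and Gaussian concentration to $f$ and $-f$.

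*(b)* Condition on the attack's random seed and on all weights except $M$. With probability $1-O(1/n)$, Lemma 7 holds and Lemma 4 applies to the vectors $v(x)$. The matrix $M$ is still standard Gaussian.

A product with $W_{\ell_0}$ or its transpose can be answered by one product with $M$ or $M^\top$. All other products are known. So the attack is now a deterministic algorithm with at most $T$ queries to $M$. Append a final query $Mv(x^*)$.

After $i$ queries, let $\mathcal U_i\subseteq\mathbb R^n$ be the span of the vectors multiplied by $M$. Let $\mathcal V_i\subseteq\mathbb R^s$ be the span of those multiplied by $M^\top$. Given the answers so far, $M$ is distributed as

$$M_i+P_{\mathcal V_i^\perp}\,G\,P_{\mathcal U_i^\perp}, \tag{6}$$

where $M_i$ is known and $G$ is a fresh standard Gaussian matrix. This follows by induction: given the past, the next answer is a fixed linear function of $M$, and orthogonal components of a standard Gaussian are independent.

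Call $x$ *exposed at time $i$* if $\operatorname{dist}(v(x),\mathcal U_i)<\eta_0$. No input is exposed at time $0$, exposure is permanent, and $x^*$ is exposed at the end. By Lemma 4, fewer than $4(T+1)$ inputs are ever exposed.

The set of inputs first exposed at time $i$ is determined by the first $i-1$ answers, since these determine the $i$-th query. Let $x$ be such an input. By (6), given those answers,

$$Mv(x)\sim N\big(M_{i-1}v(x),\ \eta^2P_{\mathcal V_{i-1}^\perp}\big),\qquad\eta=\operatorname{dist}(v(x),\mathcal U_{i-1})\in[\eta_0,1].$$

By Lemma 7, $(x,Mv(x))$ is bad with conditional probability at most $2n^{-3}$. Sum over times and newly exposed inputs. The probability that some exposed input is bad is at most $8(T+1)n^{-3}$.

Finally, $Mv(x)\in\mathcal B$ for all $x\in\mathcal X$, except with probability $e^{u_0-s/2}\le e^{-4T}$. So with probability $1-O(1/n)$,

$$|f(x^*)|<C_1\sqrt D\le C\log n .\qquad∎$$

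**Counting nearby grid points.** A maximal grid is an $n^{-1/2}$-net. A cap of Euclidean radius $4n^{-1/2}$ is therefore covered by caps of radius $n^{-1/2}$ around grid points within $5n^{-1/2}$ of its center. Since $\sin3\theta\ge2\sin\theta$ for small $\theta$, the large cap has at least $2^{d-1}$ times the area of a small one. This proves the count stated after Theorem 1.

### B.4 Real Inputs

A *level-$\ell$ cell* is a class of unit inputs with the same activation patterns in layers $1,\dots,\ell$.

**Lemma 8 (Cells stop splitting).** *Let $Cd\log^2n\le L\le n^{1/5}$ and $\ell_*=\lfloor L/2\rfloor$. With probability $1-O(1/n)$:*

1. *there are at most $e^{u_0}$ level-$\ell_*$ cells;*
2. *$h_{\ell_*}$ sends points in different level-$\ell_*$ cells at least $cn^{-1/2}$ apart;*
3. *the image of each level-$\ell_*$ cell under $h_L$ has diameter at most $1/n$.*

*Proof.* By (F3) there are at most $n^{2d\ell}$ level-$\ell$ cells, and the image of each spans a subspace of dimension at most $d$. Apply Lemma 2 to all unit vectors of these subspaces, with $u=n^{2/5}$. Let $\mathcal G_\ell$ be the event that its conclusions hold in the first $\ell$ layers.

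Two inputs with different patterns in some layer have images at least $cn^{-1/2}$ apart there. By part 3 of Lemma 2, this persists in later layers. This proves part 2.

*Contraction within a cell.* Let $v$ and $v'=v\cos\theta+e\sin\theta$, with $e\perp v$, be images of two points in one cell. Suppose they have the same pattern in the next layer, and let $S$ be the coordinate projection onto that pattern. The component of $SWv'$ orthogonal to $SWv$ has norm at most $\|SWe\|\sin\theta$. By parts 1 and 4 of Lemma 2, the new angle satisfies

$$\sin\theta'\le\big(\sqrt{\gamma/q}+o(1)\big)\sin\theta\le\vartheta\sin\theta$$

for a constant $\vartheta<1$. Activations are nonnegative, so $\theta'\le\pi/2$. Hence on $\mathcal G_\ell$ the image of every level-$\ell$ cell has diameter at most $2\vartheta^\ell$.

*Splitting.* Condition on the first $\ell$ layers, assume $\mathcal G_\ell$, and fix a point $v$ in the image of a cell. The entries of $z=W_{\ell+1}v$ are independent standard Gaussians. On $\mathcal G_{\ell+1}$, each entry varies by at most $2n\vartheta^\ell$ over the cell.

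Let $Z$ be the number of other entries of $z$ within $4n\vartheta^\ell$ of its $k$-th largest entry. Only these $Z+1$ entries can change status, and the number of winners is fixed. So the cell splits into at most $2^Z$ cells. A union bound gives $\Pr[Z\ge m]\le n(4n^2\vartheta^\ell)^m$. For $\ell\ge\ell'=\lceil C\log n\rceil$, it follows that

$$\Pr[Z\ge1]\le4n^3\vartheta^\ell,\qquad\mathbb E\,2^Z\le1+16n^3\vartheta^\ell .$$

Let $N_\ell$ be the number of level-$\ell$ cells. Multiplying the second bound over the layers gives

$$\mathbb E[N_\ell\mathbf 1(\mathcal G_\ell)]\le3n^{2d\ell'}\qquad(\ell\ge\ell').$$

Markov's inequality proves part 1. The probability that $\mathcal G_L$ holds and some cell splits after level $\ell_*$ is at most $\sum_{\ell\ge\ell_*}12n^{2d\ell'+3}\vartheta^\ell\le1/n$. If no cell splits, the final images have diameter at most $2\vartheta^L\le1/n$. ∎

**Proof of Theorem 2.** Condition on the first $\ell_*$ layers and give them to the attack. Choose one representative from each level-$\ell_*$ cell. By Lemma 8, their images under $h_{\ell_*}$ satisfy the hypothesis of Theorem 5 for the remaining layers.

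Replace $x^*$ by the representative of its cell, which needs no query to those layers. By Theorem 5, the output at the representative has size at most $C\log n$. By part 3 of Lemma 8 and $\|a\|\le n$, it differs from $f(x^*)$ by at most $1$. ∎

### B.5 Trained Readouts

Let $\kappa_L$ be the $L$-fold composition of $\kappa$, and let $\lambda=\kappa'(\rho_*)\in(0,1)$.

**Lemma 9 (A trained network is a kernel predictor plus $f$).** *In the setting of Theorem 1, with probability $1-O(1/n)$, the following holds for all $x,x_1,\dots,x_N\in\mathcal X$ with $|\langle x,x_i\rangle|\le0.9$ and all coefficients with $\sum_i|c_i|\le n^{1/4}$:*

$$\Big\langle a+\sum_ic_ih_L(x_i),\,h_L(x)\Big\rangle=f(x)+\sum_ic_i\kappa_L(\langle x_i,x\rangle)+o(1).$$

*Moreover, $c\lambda^L\le\kappa_L'\le C\lambda^L$ on $[-0.9,0.9]$.*

*Proof.* Apply Lemma 2 to $\mathcal X$ with $\varepsilon=\sqrt{u_0/n}=o(n^{-1/4})$. Compare $\langle h_\ell(x_i),h_\ell(x)\rangle$ with $\kappa_\ell(\langle x_i,x\rangle)$. By Lemma 1, both stay in a fixed compact subset of $(-1,1)$, where $\kappa$ is Lipschitz. After a bounded number of layers, both stay in an interval where $\kappa'\le(1+\lambda)/2$. Each layer adds an error of $C\varepsilon$, so they differ by $O(\varepsilon)$ at every depth. This proves the first claim.

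For the second, $\kappa_L'(\rho)=\prod_{\ell<L}\kappa'(\kappa_\ell(\rho))$. The factors are bounded away from $0$ and converge to $\lambda$ geometrically, uniformly for $|\rho|\le0.9$. ∎

**Proof of Theorem 4.** Take $\delta=1/2$, $T=\lceil2d^A\rceil$, $L=3K+1$ and $\nu=d^{1/4}\lambda^{-L}$. Let $n=\lceil\max\{(dT)^2,\nu^4\}\rceil$. This is polynomial in $d$, and (1) holds. The trained readout is $a+\sum_ic_ih_L(x_i)$ with $c_i=\nu y_i/N$, and $\sum_i|c_i|\le n^{1/4}$.

With probability $1-o(1)$, $\langle x,x_i\rangle=yy_i/2+o(1)$ for all $i$. Every $x'$ within $1/4$ of $x$ then satisfies $yy_i\langle x',x_i\rangle\in[0.2,0.8]$. Pair each positive training point with a negative one and apply the mean value theorem to $\kappa_L$. Lemma 9 shows that the trained output $\hat f$ satisfies

$$cd^{1/4}\le y\hat f(x')-yf(x')\le Cd^{1/4}$$

at all such grid points.

Computing the trained readout takes $N$ forward passes. Training followed by the attack is thus a $T$-query attack, and Theorem 1(b) gives $|f(x^*)|\le C\log n=o(d^{1/4})$. This proves claim 3. Claim 1 is the case of the attack that outputs $x$. Claim 2 follows from Theorem 1(a), which gives a grid point within $5n^{-1/2}$ of $x$ with $yf\le-c\sqrt d$. ∎

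### B.6 Comparison with ReLU

**Proof of Proposition 3.** Let $r=d^{-1/5}$, and let $J_\ell$ be the Jacobian of $h_\ell$ at $x$. For $\|\xi\|=r$, put $\Delta_\ell=h_\ell(x+\xi)-h_\ell(x)$ and $R_\ell=\Delta_\ell-J_\ell\xi$. With high probability both are $2\cdot5^L$-Lipschitz in $\xi$. It therefore suffices to treat a $5^{-L}/n$-net of $\xi$, which has size $e^u$ with $u=O(d\log d)$. Put $\varepsilon=\sqrt{u/n}\le r$.

Let $S_\ell$ project onto the neurons active at $x$. Then

$$R_\ell=\sqrt{2/n}\,S_\ell W_\ell R_{\ell-1}+E_\ell,\qquad |E_{\ell,j}|\le\sqrt{2/n}\,|\langle w_j,\Delta_{\ell-1}\rangle|\;\mathbf 1\big(|\langle w_j,h_{\ell-1}(x)\rangle|\le|\langle w_j,\Delta_{\ell-1}\rangle|\big).$$

By symmetry of the rows and Bernstein's inequality, $\sqrt{2/n}\,S_\ell W_\ell$ preserves the norms of $h_{\ell-1}(x)$, $J_{\ell-1}\xi$ and $R_{\ell-1}$ up to a factor $1\pm C\varepsilon$. As long as $\|\Delta_{\ell-1}\|\le2r$, we have $\mathbb E\|E_\ell\|^2\le Cr^3$, and Bernstein's inequality gives $\|E_\ell\|^2\le Cr^2(r+\varepsilon)$.

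By induction, $\|R_\ell\|\le C\ell r^{3/2}$ and $\|\Delta_\ell\|\le2r$ on the net, and all singular values of $J_L$ are $1+o(1)$. Since $a$ is an independent Gaussian vector,

$$\sup_\xi|\langle a,R_L\rangle|\le C\sqrt u\,Lr^{3/2}+o(1)=o(r\sqrt d),\qquad\|\nabla f(x)\|=\|J_L^\top a\|=(1+o(1))\sqrt d .$$

The step $\xi=-r\nabla f(x)/\|\nabla f(x)\|$ thus lowers $f$ by $(1-o(1))d^{3/10}$. ∎
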